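# Optimal Estimation of Monotone Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a monotone multi-index model, the regression function is a coordinate-wise monotone function of $k$ nonnegative linear forms, which together involve $s$ of the $d$ covariates. Gamarnik and Gaudio showed that $C_1\log d+C_2$ samples suffice for squared $L_2$ error $\epsilon$. They assume constant sparsity, a known design density, and a smooth transfer function with positive definite expected Hessian, and their $C_2$ is exponential in $s/\epsilon$. We remove these assumptions and determine the sample complexity up to constant factors. For fixed $k\ge2$ and arbitrary bounded monotone transfer functions, it is
$$\frac s\epsilon\log\frac{ed}{s\epsilon}+\epsilon^{-k}$$
for all $k\le s\le d$. We also determine it under any Lipschitz bound, and give an algorithm whose running time is linear in $d$.

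## 1 Introduction

A *monotone multi-index* (MMI) model has the form $\mathbb E[Y\mid X]=f(\beta^TX)$, where the index matrix $\beta\in\mathbb R^{d\times k}$ is nonnegative and the transfer function $f$ is coordinate-wise monotone. Both are unknown. At most $s$ rows of $\beta$ are nonzero, and the goal is to estimate the regression function from $n$ samples.

Gamarnik and Gaudio [13] estimate the span of $\beta$ by a second-order Stein identity, and then fit $f$ by integer programming. The first step needs a known smooth design density and $\mathbb E[\nabla^2f(\beta^TX)]\succ0$. Their error bound is informative only once $n\ge2^{\Omega(s/\epsilon)}$. Efficient computation and the non-sparse case are among the questions they leave open.

More is known about neighboring problems. The case $k=1$ is treated in [1, 8]. Isotonic regression in $k$ known coordinates has rate $n^{-1/k}$ up to logarithms [9, 15], so even on the correct $s$ covariates it gives only $n^{-1/s}$. For smooth transfer functions, Baraud and Birgé [2] and Steffen [21] obtain $k$-dimensional nonparametric rates with an unknown index matrix. Dey, Danait, Bhore and Ghosh [10] study MMI models in a bandit setting. When the index matrix is unknown, they assume a Lipschitz transfer function, known anchor coordinates, a conditioning bound, and nondegenerate inverse regression. We are not aware of an earlier $k$-dimensional rate for $k\ge2$ that relies on monotonicity alone.

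### 1.1 Notation

We write $|x|$ for the Euclidean norm, $\|g\|^2=\mathbb E[g(X)^2]$, and $(f\circ\beta)(x)=f(\beta^Tx)$. The set of $d\times k$ matrices with orthonormal columns is $\mathcal O_{d,k}$. For $I\subset[d]$, the vector $x(I)$ and the matrix $M(I)$ are obtained by zeroing the rows outside $I$. The sample average is $\mathbb E_n$.

The letters $K,c,\epsilon_0$ denote positive constants depending only on $k$ and on the parameters $p^\star,\eta$ below. They may change between occurrences, and **never depend on $n,d,s,L$ or $\epsilon$**. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants.

### 1.2 The Model

The coordinates of $X$ are independent, centered and supported in $[-1,1]$. They have densities bounded by $p^\star$, which are unknown and may differ. For some $\eta>0$,
$$\mathbb E[Y\mid X]=g^\star(X),\qquad Y\in[-\eta,1+\eta].$$

Let $2\le k\le s\le d$ and $L\in[1,\infty]$. We assume that $g^\star$ belongs to the class $\mathcal G$ of Borel functions $g:\mathbb R^d\to[0,1]$ with three properties:

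1. For each $i$, either $g$ is everywhere nondecreasing in $x_i$, or it is everywhere nonincreasing in $x_i$.
2. $g=h\circ U$ for some $U\in\mathcal O_{d,k}$ with at most $s$ nonzero rows.
3. $g$ is $L$-Lipschitz. For $L=\infty$ this is no restriction.

The function $h(w)=g(Uw)$ is then also Borel and $L$-Lipschitz.

Every MMI function has the first two properties, whatever the rank of $\beta$: let $U$ span a $k$-dimensional space, supported on $s$ coordinates, that contains the columns of $\beta$. After rescaling $X$ and $Y$, the model of [13] is a special case with constant $L$. Our upper bounds also cover single-index models, viewed as two-index models.

### 1.3 Outline

The main difficulty is that $\beta$ may be arbitrarily ill-conditioned while $f$ is discontinuous. Section 2 shows that, in orthonormal coordinates, the transfer function is monotone along a cone whose width depends only on $k$. We use this fact to discard covariates (Section 3), to discretize the index matrix (Section 4), and to approximate the transfer function (Section 5). Section 6 combines these steps, and Section 7 lists open questions.

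### 1.4 Contributions

Define
$$\bar L=\min\{L,1/\epsilon\},\qquad N=\bar L^{\,k/2-1}\epsilon^{-k/2-1},\qquad n^\star=\frac s\epsilon\log\frac{ed}{s\epsilon}+N .$$
Note that $\epsilon^{-2}\le N\le\epsilon^{-k}$. Throughout, $0<\epsilon\le\epsilon_0$ and $0<\gamma\le1/2$.

**Theorem 1.**

(a) *There is an estimator such that, for every $g^\star\in\mathcal G$,*
$$\mathbb P\big(\|\hat g-g^\star\|^2\ge\epsilon\big)\le\gamma\quad\text{whenever}\quad n\ge K\Big(n^\star+\frac{\log(1/\gamma)}\epsilon\Big).$$

(b) *Fix any law of $X$ allowed by the model. There is a centered noise $Z\in[-\eta,\eta]$, independent of $X$, for which the following holds when $Y=g^\star(X)+Z$. If $n\le c\,n^\star$, then every estimator has $\mathbb P(\|\hat g-g^\star\|^2\ge\epsilon)\ge1/2$ for some $g^\star=f\circ\beta\in\mathcal G$ with $\beta\ge0$ and $f$ coordinate-wise monotone.*

Taking $\gamma=\epsilon$ gives the error guarantee of [13, Theorem 1] with $Kn^\star$ samples. Solving for $\epsilon$, the minimax rate for $n\ge s$ is the smaller of $1$ and
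$$\min\Big\{n^{-1/k},\ L^{\frac{k-2}{k+2}}n^{-\frac2{k+2}}\Big\}+\frac sn\log\frac{edn}{s^2}.$$

For constant $L$, the exponent $2/(k+2)$ is the classical Lipschitz one, and model selection as in [2] attains it up to logarithms. Smoothness alone, however, gives $L^k$ in place of $\bar L^{k/2-1}$ in the sample size, and gives nothing when $L=\infty$.

The estimator of Theorem 1 searches over all supports. Our second result avoids that search.

**Theorem 2.** *There is an algorithm using $O(nd)+n(K/\epsilon)^{3sk}$ operations such that, for every $g^\star\in\mathcal G$,*
$$\mathbb P\big(\|\hat g-g^\star\|^2\ge\epsilon\big)\le\gamma\quad\text{whenever}\quad n\ge K\Big(N+\frac{s\log(ed/s)+\log(1/\gamma)}{\epsilon^2}\Big).$$

We count real arithmetic operations, charging polynomial cost for a singular value decomposition. For constant $s$, as in [13], the time is linear in the size of the data and polynomial in $1/\epsilon$. For constant $\epsilon$, it remains polynomial up to $s=O(\log d)$. At constant $\gamma$, the sample size has optimal order if $\epsilon$ is constant, or if $s\log(ed/s)\le(\bar L/\epsilon)^{k/2-1}$.

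Neither estimator uses $L$ or the design densities. Each returns a piecewise constant function of $k$ sparse linear forms, which need not be monotone. If the design is known, as in [13], passing to a nearly closest member of the model restores monotonicity and loses only a constant factor. We claim no running time for that step.

Both upper bounds follow from Theorem 4, proved in Section 6. The supporting results and the lower bound are proved in Section 8.

## 2 Monotonicity in Orthonormal Coordinates

The first lemma controls all low-dimensional projections of the design.

**Lemma 1.** *If $U\in\mathcal O_{d,m}$ and $1\le m\le k$, then $U^TX$ has a density bounded by $Ke^{-|w|}$.*

The second lemma identifies the cone. Its axis is built from the row norms of $U$.

**Lemma 2.** *Let $U\in\mathcal O_{d,m}$, $1\le m\le k$, have rows $u_1,\dots,u_d$. Put $a_i=|u_i|$ and $v=U^Ta$, so that $|v|\le|a|=\sqrt m$. Let $h:\mathbb R^m\to[0,1]$ be Borel, with $h\circ U$ nondecreasing in every coordinate. Then, for $t\ge0$,*
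$$h(w-tv)\le h(w+y)\le h(w+tv)\qquad\text{whenever }|y|\le t,\tag{1}$$
$$\int\big(h(w+tv)-h(w-tv)\big)e^{-|w-z|}\,dw\le Kt\qquad\text{for all }z\in\mathbb R^m.\tag{2}$$
*Moreover, suppose that $A=\{h>\tau\}$ is neither empty nor all of $\mathbb R^m$. Then there is a $1$-Lipschitz function $\phi$ with*
$$\phi\ge0\text{ on }A,\qquad\phi\le0\text{ off }A,\qquad\phi(w+tv)=\phi(w)+t\quad(t\in\mathbb R).\tag{3}$$

Reversing the sign of a covariate changes the sign of a row of $U$ and leaves $h$ unchanged. Hence (1)–(3) hold for every $h\circ U\in\mathcal G$, with some $v$ of norm at most $\sqrt k$.

## 3 Estimation of the Index Set

For $S\subset[d]$, let $g_S(x)=\mathbb E\,g\big(x(S)+X(S^c)\big)$. This is the best approximation of $g$ using only the covariates in $S$.

**Theorem 3.** *For every $g\in\mathcal G$ and $S\subset[d]$,*
$$\|g-g_S\|^2\le K\Big(\sum_{i\notin S}\operatorname{Cov}(g(X),X_i)^2\Big)^{1/2}.$$

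It is well known that the influences of a monotone function can be read from first-order statistics; see [4, 18]. That reasoning leads to an $\ell_1$ norm on the right. The index structure lets us use the $\ell_2$ norm, which is why Theorem 2 has $s$ in place of $s^2$. For Boolean halfspaces and $S=\emptyset$, a related bound on low-degree weight is due to Gotsman and Linial [14].

Theorem 3 justifies marginal screening [12] without any condition on signal strength.

> **Algorithm 1 (Screening).** Compute $\hat\mu=\mathbb E_n[YX]$. Return the set $\hat S$ of the $s$ indices with the largest $|\hat\mu_i|$.

**Proposition 1.** *Algorithm 1 takes $O(nd)$ operations. With probability at least $1-\gamma$,*
$$\|g^\star-g^\star_{\hat S}\|^2\le K\sqrt{\frac{s\log(ed/s)+\log(1/\gamma)}n}.$$

## 4 Construction of a Net

For each $I\subset[d]$ of size $s$, list the $d\times k$ matrices supported on $I$ that have entries in $(\epsilon^2/\sqrt{sk})\mathbb Z$ and Frobenius norm at most $2\sqrt k$. Using a singular value decomposition, replace each by a nearest element of $\mathcal O_{d,k}$ supported on $I$. Let $\mathcal V$ be the resulting collection.

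**Lemma 3.** *We have $|\mathcal V|\le\binom ds(K/\epsilon)^{2sk}$. For every $h\circ U\in\mathcal G$, some $V\in\mathcal V$ satisfies $\|h\circ V-h\circ U\|^2\le K\epsilon$.*

## 5 Dyadic Tree Regression

Let $R=\lceil2\log(1/\epsilon)\rceil$. Partition $\mathbb R^k$ into the $(2R)^k$ half-open unit cubes of $[-R,R)^k$ and one outer cell. A *tree partition* is obtained by repeatedly splitting cubes of side greater than $\epsilon$ into $2^k$ equal children. A *tree function* with $D$ cells takes values in $[0,1]$ and is constant on each cell of a tree partition of size $D$.

There are at most $4^D$ tree partitions of size $D$. Indeed, the forest has at most $2D$ nodes and is described by one bit per node.

**Proposition 2.** *For every $h\circ U\in\mathcal G$ there is a tree function $\bar h$ with at most $K\epsilon N$ cells such that $\int(h-\bar h)^2e^{-|w|}\,dw\le K\epsilon$.*

The proof uses the adaptive splitting of Birman and Solomjak [5]. As for functions of bounded variation [7], the planar case needs a separate argument. We fit tree functions by Donoho's dyadic CART [11], whose use for monotone functions of known coordinates is analyzed in [6]. The constant $\kappa$ below depends only on $\eta$ and is fixed in Section 6.

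> **Algorithm 2 (Tree Regression).** *Input:* the samples, $\epsilon$, and $V\in\mathcal V$.
>
> 1. For every possible cell $Q$, compute $e(Q)=\kappa/n+\min_{\theta\in[0,1]}\mathbb E_n[(Y-\theta)^2\mathbf 1\{V^TX\in Q\}]$.
> 2. Working upward from the smallest cubes, replace $e(Q)$ by the sum over its children whenever that sum is smaller.
> 3. Return the tree function $\hat h$ given by these choices.

By induction up the tree, $\hat h$ minimizes $\mathbb E_n(Y-\hat h(V^TX))^2+\kappa D/n$ over all tree functions, where $D$ is the number of cells. Counts, sums and sums of squares can be accumulated from the leaves. The cost is therefore at most $K\big(ns+n\log(1/\epsilon)+(R/\epsilon)^k\big)\le n(K/\epsilon)^{sk}$.

## 6 Estimation Guarantees for the MMI Model

> **Algorithm 3 (MMI Tree Regression).** Run Algorithm 2 for each $V\in\mathcal V$. Return the function $\hat g=\hat h\circ V$ with the smallest penalized loss.
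>
> *Screened version.* Given $2n$ samples, obtain $\hat S$ from the first $n$ by Algorithm 1. Run the above on the other $n$, keeping only the covariates in $\hat S$.

**Theorem 4.** *Let $g^\star\in\mathcal G$. With probability at least $1-\gamma$, Algorithm 3 satisfies*
$$\|\hat g-g^\star\|^2\lesssim\epsilon+\frac{\epsilon N+s\log\frac{ed}{s\epsilon}+\log\frac1\gamma}n.\tag{4}$$
*With probability at least $1-\gamma$, the screened version satisfies*
$$\|\hat g-g^\star\|^2\lesssim\epsilon+\frac{\epsilon N+s\log\frac1\epsilon+\log\frac1\gamma}n+\sqrt{\frac{s\log\frac{ed}s+\log\frac1\gamma}n}.\tag{5}$$

The proof follows the penalized model selection scheme of [3]. It needs one more lemma, of a standard type. Let $r_g=(Y-g(X))^2-(Y-g^\star(X))^2$, so that $\mathbb Er_g=\|g-g^\star\|^2$.

**Lemma 4.** *Fix a Borel partition of $\mathbb R^d$ into $D$ cells, and let $u>0$. With probability at least $1-4e^{-u}$, every $[0,1]$-valued $g$ that is constant on the cells satisfies*
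$$|(\mathbb E_n-\mathbb E)r_g|\le\tfrac12\|g-g^\star\|^2+K_0\frac{D+u}n,$$
*where $K_0$ depends only on $\eta$.*

*Proof of Theorem 4.* Set $\kappa=5K_0$ and $\rho=K_0\log(|\mathcal V|/\gamma)/n$. For each $V\in\mathcal V$ and each tree partition of size $D$, apply Lemma 4 to the preimage of the partition under $V^T$, with $u=4D+\log(|\mathcal V|/\gamma)$. The total failure probability is at most $4\gamma\sum_{D\ge1}4^De^{-4D}\le\gamma$.

Suppose that no failure occurs. Let $\hat g$ have $\hat D$ cells, and let $g$ be any competitor, with $D$ cells. Then
$$\tfrac12\|\hat g-g^\star\|^2\le\mathbb E_nr_{\hat g}+\frac{\kappa\hat D}n+\rho\le\mathbb E_nr_g+\frac{\kappa D}n+\rho\le\tfrac32\|g-g^\star\|^2+\frac{2\kappa D}n+2\rho .$$
Write $g^\star=h\circ U$ and take $g=\bar h\circ V$, with $V$ from Lemma 3 and $\bar h$ from Proposition 2. Then $D\lesssim\epsilon N$. Lemma 1, applied to $V$, gives
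$$\|g-g^\star\|^2\le K\int(h-\bar h)^2e^{-|w|}\,dw+2\|h\circ V-h\circ U\|^2\lesssim\epsilon .$$
Since $\log|\mathcal V|\lesssim s\log\frac{ed}{s\epsilon}$, this proves (4).

For the screened version, condition on $\hat S=S$. The regression function of $Y$ on the retained covariates is $g_S^\star$. Averaging preserves the range, the monotonicity and the Lipschitz bound, and $g_S^\star(x)$ depends only on $U(S)^Tx$. So the second batch follows the model of Section 1.2 with $d=s$, and (4) bounds $\|\hat g-g_S^\star\|^2$. Finally,
$$\|\hat g-g^\star\|^2=\|\hat g-g_S^\star\|^2+\|g_S^\star-g^\star\|^2,$$
and Proposition 1 bounds the last term. Using $\gamma/2$ in each step gives (5). ∎

Replacing $\epsilon$ by a small constant multiple changes $N$ and $n^\star$ only by constant factors. Thus (4) gives Theorem 1(a), and (5) gives the error bound of Theorem 2. After screening, the net has at most $(K/\epsilon)^{2sk}$ elements, and they can be listed by depth-first search with overhead polynomial in $s$. This gives the running time in Theorem 2.

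## 7 Conclusion

Monotonicity alone yields the $k$-dimensional isotonic rate in the MMI model, at every sparsity level and for arbitrarily ill-conditioned index matrices. Two computational gaps remain. Our running time is exponential in $s$. Also, the fast algorithm multiplies $\log d$ by $\epsilon^{-2}$, where $\epsilon^{-1}$ is statistically optimal. Section 9 gives evidence, short of a hardness theorem, that this second loss is necessary. Dependent covariates are a further direction.

## 8 Deferred Proofs

*Proof of Lemma 1.* We use [19, Theorem 1.1]: if a random vector has independent coordinates with densities at most $p$, then its orthogonal projection onto any $m$-dimensional subspace has density at most $(C_0p)^m$ almost everywhere, where $C_0$ is an absolute constant.

Let $p_U$ be the density of $U^TX$. For a unit vector $\theta$, put $\alpha=U\theta$ and tilt the law of $X$ by $e^{\langle\alpha,x\rangle}$. The coordinates remain independent. Their densities are at most $ep^\star$, because $|\alpha_ix_i|\le1$ and $\mathbb Ee^{\alpha_iX_i}\ge1$. Applying the cited theorem to the tilted law, and then Hoeffding's lemma,
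$$p_U(w)e^{\langle\theta,w\rangle}\le(C_0ep^\star)^m\,\mathbb Ee^{\langle\alpha,X\rangle}\le(C_0ep^\star)^me^{1/2}\quad\text{a.e.}$$
Take the supremum over a countable dense set of unit vectors $\theta$. ∎

*Proof of Lemma 2.* If $|y|\le t$, then $ta+Uy$ has nonnegative entries, and $U^T(ta+Uy)=tv+y$. Comparing $h\circ U$ at $Uw$ and at $Uw+ta+Uy$ gives
$$h(w+tv+y)\ge h(w).\tag{6}$$
Both inequalities in (1) are instances of (6).

The integral in (2) equals $\int h(w)\big(e^{-|w-z-tv|}-e^{-|w-z+tv|}\big)dw$. This is at most $2t|v|\int|\nabla e^{-|w|}|\,dw\le Kt$.

Define $\phi(w)=\sup\{t\in\mathbb R:w-tv\in A\}$, for now in the extended reals. The last identity in (3) is immediate. By (6), the set in the definition is closed under decreasing $t$, which gives the two sign conditions. Also by (6), if $w-tv\in A$ then $w'-(t-|w-w'|)v\in A$. Hence $\phi(w')\ge\phi(w)-|w-w'|$ for all $w,w'$. Comparison with one point in $A$ and one point outside $A$ shows that $\phi$ is finite, so it is $1$-Lipschitz. ∎

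*Proof of Theorem 3.* After reversing signs of covariates, we may assume that $g$ is nondecreasing.

First take any $h\circ U$ as in Lemma 2, and put $W=U^TX$. We claim that
$$\operatorname{Var}h(W)\le K\,\mathbb E\big[h(W)\langle a,X\rangle\big].\tag{7}$$
Fix a level $\tau$. Let $A=\{h>\tau\}$ and $\pi_\tau=\mathbb P(W\in A)$. Suppose $0<\pi_\tau<1$, and take $\phi$ from (3).

The function $\phi(U^Tx)$ is $a_i$-Lipschitz in $x_i$, so $\langle a,x\rangle-\phi(U^Tx)$ is nondecreasing. So is $\mathbf 1_A(U^Tx)$. Harris's inequality [16] states that bounded nondecreasing functions of independent variables have nonnegative covariance. Therefore
$$\begin{aligned}\mathbb E[\mathbf 1_A(W)\langle a,X\rangle]&\ge\operatorname{Cov}(\mathbf 1_A(W),\phi(W))\\&=(1-\pi_\tau)\,\mathbb E[|\phi(W)|\mathbf 1_A(W)]+\pi_\tau\,\mathbb E[|\phi(W)|\mathbf 1_{A^c}(W)]\\&\ge\pi_\tau(1-\pi_\tau)\,\mathbb E|\phi(W)|.\end{aligned}$$

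By (3), $v\ne0$, and $\{|\phi|\le t\}$ meets each line parallel to $v$ in a segment of length $2t|v|$. On the line through $y\in v^\perp$, the density of $W$ is at most $Ke^{-|y|}$. Integrating over $y$ gives $\mathbb P(|\phi(W)|\le t)\le Kt$, and so $\mathbb E|\phi(W)|\ge c$. We obtain
$$\pi_\tau(1-\pi_\tau)\le K\,\mathbb E[\mathbf 1\{h(W)>\tau\}\langle a,X\rangle].$$
Both sides vanish if $\pi_\tau\in\{0,1\}$. Integrating over $\tau\in[0,1]$ proves (7), because an independent copy $W'$ of $W$ satisfies
$$\operatorname{Var}h(W)\le\tfrac12\mathbb E|h(W)-h(W')|=\int_0^1\pi_\tau(1-\pi_\tau)\,d\tau .$$

Now let $g=h\circ U$ be the function in the theorem. If $U(S^c)=0$ there is nothing to prove. Otherwise, let the columns of $U'$ be an orthonormal basis of the column space of $U(S^c)$. Let $a$ be the vector of row norms of $U'$. It vanishes on $S$, and $|a|\le\sqrt k$.

For each fixed $z$, the function $x\mapsto g(z(S)+x(S^c))$ is nondecreasing and has the form $h_z\circ U'$. So (7) applies to it, with a vector $a$ that does not depend on $z$. Averaging over $z(S)$ with the law of $X(S)$ gives
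$$\|g-g_S\|^2\le K\sum_{i\notin S}a_i\operatorname{Cov}(g(X),X_i).$$
The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Proposition 1.* Let $\mu=\mathbb E[YX]$, so that $\mu_i=\operatorname{Cov}(g^\star(X),X_i)$. By independence, $\mu$ is supported in a set $I$ of size $s$.

For a unit vector $u$, the variable $Y\langle u,X\rangle$ is bounded in absolute value by $(1+\eta)|\langle u,X\rangle|$. It is thus sub-Gaussian with constant at most $K$. Take a $1/2$-net of size at most $5^s$ on the unit sphere of each $s$-dimensional coordinate subspace. A union bound gives, with probability at least $1-\gamma$,
$$\Delta:=\max_{|J|\le s}|(\hat\mu-\mu)(J)|\le K\sqrt{\frac{s\log(ed/s)+\log(1/\gamma)}n}.$$
The sets $I\setminus\hat S$ and $\hat S\setminus I$ have equal size, and $\mu$ vanishes on the second. By the choice of $\hat S$,
$$|\mu(\hat S^c)|\le|\hat\mu(I\setminus\hat S)|+\Delta\le|\hat\mu(\hat S\setminus I)|+\Delta\le2\Delta .$$
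Apply Theorem 3. The running time follows from linear-time selection. ∎

*Proof of Lemma 3.* Fix $I$. The grid cubes of side $\epsilon^2/\sqrt{sk}$ around the listed matrices are disjoint. They lie in a ball of radius $3\sqrt k$ in $\mathbb R^{sk}$, whose volume is at most $(K/\sqrt{sk})^{sk}$. This gives the bound on $|\mathcal V|$.

Rounding $U$ to the grid moves it by at most $\epsilon^2/2$, so some $V\in\mathcal V$ has $\|V-U\|_F\le\epsilon^2$. Then $\mathbb E|(V-U)^TX|^2\le\epsilon^4$. Hence $|(V-U)^TX|\le\epsilon$, except with probability at most $\epsilon^2$. On that event, (1) gives
$$\big(h(V^TX)-h(U^TX)\big)^2\le h(U^TX+\epsilon v)-h(U^TX-\epsilon v).$$
The right side is nonnegative, and its expectation is at most $K\epsilon$ by Lemma 1 and (2). ∎

In the next proof and in the lower bound we use the scale $\ell_0=\sqrt{\epsilon/\bar L}$. It satisfies
$$\bar L\ell_0\le1,\qquad N\bar L^2\ell_0^{k+2}=1,\qquad\sqrt N\,\ell_0^{1-k/2}=\ell_0^{-k}/\bar L=\epsilon N.\tag{8}$$

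*Proof of Proposition 2.* For a cube $Q$, write $\ell(Q)$ for its side and $\operatorname{osc}(Q)=\sup_Qh-\inf_Qh$. For an initial unit cube $B$, let $\omega_B=\sup_Be^{-|w|}$. Call a dyadic cube $Q\subset B$ *heavy* if
$$\omega_BN\,\ell(Q)^k\operatorname{osc}(Q)^2>1.$$
Within $B$, parents of heavy cubes are heavy. Heavy cubes have side greater than $\epsilon$, because $N\le\epsilon^{-k}$. Split exactly the heavy cubes, and on each resulting cell let $\bar h$ equal one of the values of $h$ there.

We claim that the number $H$ of heavy cubes in $B$ satisfies
$$H\le K\sqrt{\omega_B}\,\epsilon N.\tag{9}$$
This suffices. Since $\sum_B\sqrt{\omega_B}\le K$ and $(2R)^k\lesssim1/\epsilon\le\epsilon N$, there are at most $K\epsilon N$ cells. Each cubic cell contributes at most $1/N$ to the integral, and the outer cell contributes at most $Ke^{-R/2}\le K\epsilon$.

*Case $k\ge3$.* If $w\in Q$ and $t=\sqrt k\,\ell(Q)$, then (1) gives $\operatorname{osc}(Q)\le h(w+tv)-h(w-tv)$. Integrate this over $B$ and apply (2) with $z\in B$. It follows that the oscillations of the dyadic cubes of side $\ell$ in $B$ sum to at most $K\ell^{1-k}$. So at most $K\sqrt{\omega_BN}\,\ell^{1-k/2}$ of these cubes are heavy.

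Every heavy cube has side at least $\ell_0/2$. If $\bar L=1/\epsilon$, this holds because $\ell_0=\epsilon$. If $\bar L=L$, it follows from $\operatorname{osc}(Q)\le\sqrt kL\ell(Q)$ and (8). Summing the geometric series over dyadic $\ell\ge\ell_0/2$ and using (8) proves (9).

*Case $k=2$.* Now $N=\epsilon^{-2}$, so $Q$ is heavy exactly when $\ell(Q)\operatorname{osc}(Q)>\sigma:=\epsilon/\sqrt{\omega_B}$. We must show that $\sigma H\le K$.

Let $3Q$ be the closed square concentric with $Q$ and of triple side. Let $\Omega_j$ be the union of $3Q$ over heavy $Q\subset B$ of side $2^{-j}$. Then $3B\supset\Omega_0\supset\Omega_1\supset\cdots$.

For heavy $Q$ of side $2^{-j}$, let $b_Q$ count the heavy $Q'\subset B$ of side $2^{-j-7}$ with $3Q'\cap3Q\ne\emptyset$. The centers of such a pair are at $\ell_\infty$-distance less than $2\ell(Q)$. Each $Q'$ is therefore counted at most $16$ times, and $\sum_Qb_Q\le16H$.

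Let $\inf_Qh<\tau<\sup_Qh$, and take $\phi$ from (3) for the set $\{h>\tau\}$. Its zero set
$$\Gamma_\tau=\{y-\phi(y)v:y\perp v\}$$
is an unbounded connected Lipschitz graph, whose length in $3B$ is at most $K$. By the intermediate value theorem, it contains a point $w_0\in Q$.

The $1$-Lipschitz map $w\mapsto\|w-w_0\|_\infty$ sends $\Gamma_\tau\cap3Q$ onto a set containing $[0,\ell(Q)]$. It sends each square $3Q'$ counted by $b_Q$ into an interval of length $3\ell(Q)/128$. Hence
$$\operatorname{length}\big(\Gamma_\tau\cap(3Q\setminus\Omega_{j+7})\big)\ge\ell(Q)\,(1-3b_Q/128)_+ .$$

A point lies in $\Omega_j\setminus\Omega_{j+7}$ for at most $7$ values of $j$, and in at most $16$ squares $3Q$ of each size. So, for fixed $\tau$, the left sides sum to at most $K$ over the heavy $Q$ with $\inf_Qh<\tau<\sup_Qh$. Integrating the sum of the right sides over $\tau\in[0,1]$ gives
$$K\ge\sum_{Q\text{ heavy}}\ell(Q)\operatorname{osc}(Q)\Big(1-\frac{3b_Q}{128}\Big)_+\ge\sigma\Big(H-\frac{48}{128}H\Big).$$
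This proves (9). ∎

*Proof of Lemma 4.* Let the cells be $A_1,\dots,A_D$, with probabilities $p_j$, and let $M=2(1+\eta)$. Fix a function $\zeta(X,Y)$ with $|\zeta|\le M$, and set $\xi_j=(\mathbb E_n-\mathbb E)[\zeta\mathbf 1_{A_j}]$. We first show that, with probability at least $1-e^{-u}$,
$$\Big|\sum_jt_j\xi_j\Big|\le\frac14\sum_jp_jt_j^2+K\frac{D+u}n\qquad\text{for all }t\in[-1,1]^D.\tag{10}$$
By symmetry in $t$, we may omit the absolute value.

Let $m_j=\max\{1,\lceil\sqrt{np_j}\rceil\}$. Round $t_j$ to an adjacent point $t_j'\in m_j^{-1}\mathbb Z\cap[-1,1]$ with $t_j'\xi_j\ge t_j\xi_j$. Since $p_jt_j'^2\le2p_jt_j^2+2/n$,
$$\sum_jt_j\xi_j-\frac14\sum_jp_jt_j^2\le F(t')+\frac D{4n},\qquad F(t'):=\sum_jt_j'\xi_j-\frac18\sum_jp_jt_j'^2 .$$
Put $\lambda=1/(16M^2)$. For a fixed grid point $t'$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$\mathbb Ee^{\lambda nF(t')}\le\exp\Big(-\frac{\lambda n}{16}\sum_jp_jt_j'^2\Big).$$
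If $m_j=1$, the $j$th grid has three points. Otherwise $np_j\ge m_j^2/4$. So the sum of the last bound over the grid is at most $\big(3+\sum_{l\in\mathbb Z}e^{-\lambda l^2/64}\big)^D$. Markov's inequality gives (10).

Let $\bar g$ be the cell-wise mean of $g^\star$, set to zero on null cells. Write $g=\bar g+\sum_jt_j\mathbf 1_{A_j}$. Then
$$\|g-g^\star\|^2=\|\bar g-g^\star\|^2+\sum_jp_jt_j^2,\qquad r_g=r_{\bar g}+\sum_jt_j^2\mathbf 1_{A_j}-2(Y-\bar g)\sum_jt_j\mathbf 1_{A_j}.$$
For the second term of $r_g$, apply (10) with $\zeta=1$ to the vector $(t_j^2)$, using $t_j^4\le t_j^2$. For the third term, apply it with $\zeta=2(Y-\bar g)$. For the first term, $|r_{\bar g}|\le M|\bar g-g^\star|$, so Bernstein's inequality gives
$$|(\mathbb E_n-\mathbb E)r_{\bar g}|\le\tfrac12\|\bar g-g^\star\|^2+Ku/n$$
with probability at least $1-2e^{-u}$. Add the three bounds. All constants here depend only on $\eta$. ∎

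For the lower bound, let $Z$ have density $\nu(z)=\eta^{-1}\cos^2\frac{\pi z}{2\eta}$ on $[-\eta,\eta]$. Shifts of $\nu$ have infinite Kullback–Leibler divergence from each other, so we compare them with a common reference law.

**Lemma 5.** *Let $g_0,g_1,\dots,g_M$ and $\Delta$ take values in $[0,1]$, with $M\ge16$. Suppose that $|g_i-g_0|\le\Delta$ pointwise, that $\|\Delta\|^2\lesssim\epsilon$, and that $\|g_i-g_j\|^2\gtrsim\epsilon$ for distinct $i,j\ge1$. If $n\le c\epsilon^{-1}\log M$, then for every estimator there is an $i\ge1$ such that, under $g^\star=g_i$, we have $\|\hat g-g_i\|^2\ge c\epsilon$ with probability at least $1/2$.*

*Proof.* Fix $x$, and write $\nu_i=\nu(\cdot-g_i(x))$ and $\Delta=\Delta(x)$. Let $\bar\nu=(1-\Delta^2/2)\nu_0+(\Delta^2/2)q$, where $q$ is the uniform density on $[-\eta,1+\eta]$.

Since $\sqrt\nu$ is Lipschitz on $\mathbb R$, we have $(\nu_i-\nu_0)^2\lesssim\Delta^2(\nu_0+\Delta^2)$. On $[-\eta,1+\eta]$ we also have $|\bar\nu-\nu_0|\lesssim\Delta^2$ and $\bar\nu\gtrsim\nu_0+\Delta^2$. Hence $\mathrm{KL}(\nu_i\|\bar\nu)\le\chi^2(\nu_i\|\bar\nu)\lesssim\Delta^2$.

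Averaging over $x$, all $M$ laws of the sample are within divergence $Kn\epsilon$ of a single law. By Fano's inequality, every rule for identifying $i$ has average error at least $1-(Kn\epsilon+\log2)/\log M\ge1/2$. Apply this to the rule that picks the $g_i$ nearest to $\hat g$. ∎

*Proof of Theorem 1(b).* We construct three families satisfying Lemma 5. Up to constants, their values of $\log M$ are at least $\epsilon N$, $s\log(1/\epsilon)$ and $s\log(d/s)$. The third is needed only when $d\ge64s$. Taking the largest and rescaling $\epsilon$ proves the theorem.

Let $\operatorname{clip}$ denote truncation to $[0,1]$. Let $\delta=\sqrt\epsilon$, and for $|T|=s$ let $e_T=s^{-1/2}\mathbf 1_T$. By Chebyshev's inequality, $\mathbb P(|\langle e_T,X\rangle|>2)\le1/4$.

*Varying the transfer function.* This is the usual bump construction [22], placed on a steep ramp. It uses only the first $k$ covariates. Divide $[-1,1]^k$ into cubes of side $\ell\in[\ell_0/2,\ell_0]$, and call a cube *good* if its probability is at least $\frac12(\ell/2)^k$.

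Good cubes carry at least half the mass, and each has mass at most $(p^\star\ell)^k$. So there are at least $c\ell^{-k}$ of them. By the pigeonhole principle and (8), for some $\tau$ we can select $D\asymp\ell^{-k}/\bar L\asymp\epsilon N$ good cubes whose centers $z$ satisfy $|\sum_iz_i-\tau|\le1/\bar L$.

For a selected cube $Q$, let $\psi_Q$ be the $\ell_\infty$-distance to $\mathbb R^k\setminus Q$. The part of $Q$ where $\psi_Q\le t\ell$ has probability at most $Kt\ell^k$. Hence $\|\psi_Q\|^2\asymp\ell^{k+2}$. With $\lambda=\bar L/(8k)$ and $\sigma\in\{0,1\}^D$, set
$$g_\sigma(x)=\operatorname{clip}\Big(\frac12+\lambda\Big[\sum_{i\le k}x_i-\tau+\sum_Q\sigma_Q\psi_Q(x)\Big]\Big).$$
The last sum equals $\max_Q\sigma_Q\psi_Q$, which is $1$-Lipschitz. So $g_\sigma$ is nondecreasing and $L$-Lipschitz.

On the selected cubes, the bracket has absolute value at most $2k/\bar L$, so no clipping occurs there. Take $g_0$ to be the function with $\sigma=0$, and take $\Delta=\lambda\sum_Q\psi_Q$. Then $\|\Delta\|^2\asymp D\lambda^2\ell^{k+2}\asymp\epsilon$. The Varshamov–Gilbert bound [22, Lemma 2.9] supplies at least $2^{D/8}$ vectors $\sigma$ at pairwise Hamming distance at least $D/8$. The corresponding squared distances are of order $\epsilon$.

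*Varying the index vectors.* We hide an oscillating ridge function, like those of [20], inside a monotone one. For $\theta\in[0,1/(\delta\sqrt s)]^s$, padded with zeros, set
$$g_\theta(x)=\operatorname{clip}\Big(\frac12+\frac16\big[\langle e_{[s]},x\rangle+\delta\sin\langle\theta,x\rangle\big]\Big).$$
This function is $1$-Lipschitz. It has the nonnegative index vectors $e_{[s]}\pm\delta\theta$ and the coordinate-wise monotone transfer function
$$f(u_1,u_2)=\operatorname{clip}\Big(\frac12+\frac16\Big[\frac{u_1+u_2}2+\delta\sin\frac{u_1-u_2}{2\delta}\Big]\Big).$$
Take $g_0$ to be the function with $\theta=0$, and take $\Delta=\delta/6$. By comparing volumes, a maximal $2$-separated set of vectors $\theta$ has at least $(9\delta)^{-s}$ elements. Distinct elements satisfy $|\theta+\theta'|\ge|\theta-\theta'|\ge2$, since both are nonnegative.

If $|\alpha|\ge1$, Lemma 1 bounds the density of $\langle\alpha,X\rangle$ by $K|\alpha|^{-1}e^{-|z|/|\alpha|}$. This variable therefore lies within $t$ of $\frac\pi2\mathbb Z$ with probability at most $Kt$. Choose a small constant $t$ with $Kt\le1/8$, and apply this to $\alpha=(\theta\pm\theta')/2$. With probability at least $1/2$, no clipping occurs and
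$$|g_\theta(X)-g_{\theta'}(X)|=\frac\delta3\,\Big|\cos\frac{\langle\theta+\theta',X\rangle}2\,\sin\frac{\langle\theta-\theta',X\rangle}2\Big|\ge\frac\delta3\sin^2t .$$
So the squared distances are at least $c\epsilon$.

*Varying the support.* Let $d\ge64s$. A random $s$-set meets a fixed one in more than $s/2$ elements with probability at most $2^s(s/d)^{s/2}$. Greedy selection thus gives at least $(d/(4s))^{s/2}$ sets $T$ with $|e_T-e_{T'}|\ge1$ for $T\ne T'$. Set
$$g_T(x)=\tfrac12+\tfrac\delta2\tanh\langle e_T,x\rangle,\qquad g_0=\tfrac12,\qquad\Delta=\tfrac\delta2 .$$
By Lemma 1, $|\langle e_T-e_{T'},X\rangle|\ge c$ with probability at least $3/4$. With probability at least $1/4$, this holds and both arguments of $\tanh$ lie in $[-2,2]$. Hence $\|g_T-g_{T'}\|^2\gtrsim\epsilon$. ∎

## 9 A Barrier for Statistics of Few Covariates

We examine the term $\epsilon^{-2}\log d$ of Theorem 2 in the low coordinate degree framework [17]. A statistic has *degree at most $j$* if it is a sum of square-integrable terms, each depending only on the responses and on at most $j$ columns of the design matrix. Any additive combination of transformed screening scores has degree one.

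Let $X$ be uniform on $[-1,1]^d$, let $Y\in\{0,1\}$, and let $L=\infty$. Fix $1\le j\le s$ and $t\in(0,1)$. For $|T|=s$, put
$$A_T=\Big\{x:\sum_{i\in T}(1-x_i)\le2t\Big\},\qquad\pi=\mathbb P(X\in A_T)=\frac{t^s}{s!},\qquad g_T=\frac{1+\mathbf 1_{A_T}-\pi}2\in\mathcal G .$$
Let $P_0$ be the law of the sample when $g^\star=1/2$. Let $P_1$ be its law when $g^\star=g_T$ for a uniformly random $T$. An estimator with squared error below $\epsilon=\pi(1-\pi)/16$ distinguishes these two cases.

**Proposition 3.** *Let $d\to\infty$ with $n\le\frac12t^{-(2s-j)}\log d$. Then, uniformly over statistics $\Psi$ of degree at most $j$,*
$$|\mathbb E_{P_1}\Psi-\mathbb E_{P_0}\Psi|\le o(1)\sqrt{\operatorname{Var}_{P_0}\Psi}.$$

Up to a factor depending on $s$, the threshold is $\epsilon^{-(2-j/s)}\log d$. So, for separation by statistics of bounded degree, no exponent below $2$ works for all $s$.

*Proof.* Under $P_0$, the response vector and the $d$ columns are independent. The likelihood ratio $\Lambda_T$ of $g_T$ is the product over the samples of $1+(2Y-1)(\mathbf 1_{A_T}(X)-\pi)$. Conditionally on the responses, take its orthogonal Hoeffding decomposition $\Lambda_T=\sum_{J\subset T}\Lambda_{T,J}$ over sets of columns. Here $\Lambda_{T,\emptyset}=1$.

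For $J\subset T$, the conditional probability $\mathbb P(X\in A_T\mid X(J))$ is at most $t^{s-|J|}$, and it vanishes outside an event of probability $t^{|J|}$. Thus, for $|J|\le j$,
$$\mathbb E_{P_0}\Lambda_{T,J}^2\le\Big(1+\operatorname{Var}\mathbb P(X\in A_T\mid X(J))\Big)^n\le\exp(nt^{2s-j})\le\sqrt d .$$
A fixed $J$ lies in $T$ with probability at most $(s/d)^{|J|}$. The projection of $dP_1/dP_0-1$ onto statistics of degree at most $j$ therefore has squared norm at most
$$\sqrt d\,\sum_{i=1}^jd^i(s/d)^{2i}=o(1).$$
The claim follows from the Cauchy–Schwarz inequality. ∎
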